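\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\R}{\mathbb{R}}
\numberwithin{equation}{section}

\title{A short proof of the convergent $1/n$-expansion for GSE and GOE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of Naprienko's convergent expansions for the Gaussian Symplectic and Orthogonal Ensembles, in corrected form. The GSE formula needs a different normalization, and the GOE formula needs a different constant and an explicit boundary term. For an entire test function of at most order two and finite type $\sigma$, the expansions hold for $n>2\sigma$ and $n>4\sigma$, respectively. We start from the classical formulas for the densities and use a Wronskian and positivity of coefficients. Kopelevitch's theorem for GUE is reproved on the way. For $n>4\sigma$ we also obtain, for both ensembles, convergent power series in $1/n$ with no boundary term and with coefficients independent of $n$.
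\end{abstract}

\maketitle

\section{Main results}

This paper gives an elementary proof of the two convergent expansions of Y.~Naprienko \cite[Theorems 1.1 and 1.2]{N}. The formulas printed there are not correct as they stand (see Remark~\ref{rem:corrections}). We prove corrected formulas for the same test functions and the same differential equations, with an explicit range of $n$.

For an entire function $g$ put
\begin{equation*}
\sigma(g)=\limsup_{|z|\to\infty}|z|^{-2}\log^+|g(z)|.
\end{equation*}
This is $0$ if the order of $g$ is less than two, and it is the type of $g$ if the order is two. So the test functions of \cite{N} are those with $\sigma(g)<\infty$. The scaled mean densities $\hat p_s$, $\hat p_o$, the Hermite functions $\psi_k$ and the Haagerup--Thorbj{\o}rnsen operator $T$ are recalled in Section~\ref{sec:intro}.

\begin{theorem}\label{thm:GSE}
Suppose that $g$ is entire, $n>2\sigma(g)$, and $f$ is any solution of
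\begin{equation}\label{eq:odeS}
g(x)=-\frac{4}{n^2}f'''(x)+\Bigl(x^2-\frac{8n+2}{n}\Bigr)f'(x).
\end{equation}
Put $m=2n+1$, $h=\frac1nf'-xf$ and $\tilde h(x)=h\bigl(x\sqrt{m/n}\bigr)$. Then for GSE of order $n$
\begin{equation}\label{eq:GSE}
\int_\R g\,\hat p_s\,dx=\frac{3m}{4\pi n}\sum_{j=0}^\infty\frac1{m^{2j}}\int_{-2}^2[T^j\tilde h](t)\sqrt{4-t^2}\,dt,
\end{equation}
and the series converges absolutely.
\end{theorem}

\begin{theorem}\label{thm:GOE}
Suppose that $g$ is entire, $n>4\sigma(g)$, and $f$ is any solution of
\begin{equation}\label{eq:odeO}
g(x)=-\frac{4}{n^2}f'''(x)+\Bigl(x^2-\frac{4n-2}{n}\Bigr)f'(x).
\end{equation}
Put $h=\frac1nf'-xf$ and $\phi(x)=\psi_{n-1}(\sqrt n\,x)$. Then for GOE of order $n$
\begin{equation}\label{eq:GOE}
\int_\R g\,\hat p_o\,dx=\frac{3}{2\pi}\sum_{j=0}^\infty\frac1{n^{2j}}\int_{-2}^2[T^jh](t)\sqrt{4-t^2}\,dt+\Delta_n,
\end{equation}
where the series converges absolutely and
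\begin{equation}\label{eq:Delta}
\Delta_n=\begin{cases}
\displaystyle\frac1n\Bigl(\int_\R\phi\,dx\Bigr)^{-1}\int_\R g\phi\,dx,& n\text{ odd},\\[10pt]
\displaystyle\frac14\Bigl(\int_\R\psi_n\,dy\Bigr)\Bigl(\frac{8}{n^2}\phi'(0)f'(0)+\int_\R\sign(x)\,g\phi\,dx\Bigr),& n\text{ even}.
\end{cases}
\end{equation}
For even $n$ there is exactly one value of $f'(0)$ for which $\Delta_n=0$. For every $n$, the term $\Delta_n$ vanishes if $\sigma(f)<n/4$.
\end{theorem}

In particular, for $g$ of order less than two both theorems hold for all $n\ge1$.

\begin{remark}\label{rem:corrections}
In \cite{N} the right-hand side for both ensembles is $\frac3{4\pi}\sum_jn^{-2j}\int_{-2}^2[T^jh]\sqrt{4-t^2}\,dt$. This has to be changed, even for large $n$.

(i) For $f(x)=x$ that expression equals $\frac32(\frac1n-1)$. The second moments of $\hat p_s$ and $\hat p_o$ are $2-\frac1n$ and $1+\frac1n$. So the left-hand side is $-6-\frac3n$ for GSE and $3(\frac1n-1)$ for GOE, in agreement with \eqref{eq:GSE} and \eqref{eq:GOE}.

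(ii) The term $\Delta_n$ cannot be omitted. If $n$ is odd and $g=1$, then $\Delta_n=1/n$ for every solution $f$. If $n$ is even and $g=0$, then $\Delta_n\ne0$ whenever $f'(0)\neq0$.
\end{remark}

The terms of the series above depend on $n$ through $f$. The same method gives power series in the strict sense, with no boundary term.

\begin{theorem}\label{thm:power}
There are integers $c_{jk}\ge0$ with the following property. Let $g=\sum_kg_kx^k$ be entire and $n>4\sigma(g)$. Then
\begin{equation*}
\int_\R g\,\hat p_o\,dx=\sum_{j=0}^\infty\frac1{n^j}\sum_{k=0}^\infty c_{jk}g_k,\qquad
\int_\R g\,\hat p_s\,dx=\sum_{j=0}^\infty\frac1{(-2n)^j}\sum_{k=0}^\infty 2^{k/2}c_{jk}g_k,
\end{equation*}
and both double series converge absolutely.
\end{theorem}

\section{Introduction and Preliminaries}\label{sec:intro}

\begin{definition}
The \emph{GOE}, \emph{GUE} and \emph{GSE} of order $n$ are the random self-adjoint $n\times n$ matrices over $\R$, $\mathbb C$ and $\mathbb H$ with density proportional to $\exp(-\kappa\sum_{i=1}^nx_i^2)$. Here $x_1,\dots,x_n$ are the eigenvalues, $\kappa=n/4$ for GOE, and $\kappa=n/2$ for GUE and GSE. The probability density of a uniformly chosen eigenvalue is denoted by $\hat p_o$, $\hat p_{u,n}$ and $\hat p_s$, respectively.
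\end{definition}

We use the orthonormal Hermite functions
\begin{equation*}
\psi_k(y)=\frac{(-1)^k}{(k!\sqrt{2\pi})^{1/2}}\,e^{y^2/4}\frac{d^k}{dy^k}e^{-y^2/2}.
\end{equation*}
For a fixed integer $m\ge1$ write
\begin{gather*}
a=\psi_{m-1},\qquad b=\sqrt m\,\psi_m,\qquad B(y)=\frac12\int_\R\sign(y-t)\,b(t)\,dt,\\
K=K_m=\sum_{k=0}^{m-1}\psi_k^2,\qquad R_m=K_m+\tfrac12aB.
\end{gather*}
With $\phi(x)=\psi_{n-1}(\sqrt n\,x)$, the classical formulas for the densities \cite{M} read
\begin{equation}\label{eq:densities}
\begin{gathered}
\hat p_{u,m}(x)=\frac{K_m(\sqrt m\,x)}{\sqrt m},\qquad
\hat p_s(x)=\frac{R_{2n+1}(\sqrt n\,x)}{2\sqrt n},\\
\hat p_o(x)=\frac{R_n(\sqrt n\,x)}{\sqrt n}+\mathbf 1_{\{n\text{ odd}\}}\,\frac{\phi(x)}{n\int_\R\phi}.
\end{gathered}
\end{equation}
These are also the starting point of \cite{N}; we have normalized them to have mass one. They are the only facts about random matrices that we assume in proving Theorems~\ref{thm:GSE} and~\ref{thm:GOE}.

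\begin{definition}[\cite{HT}]\label{def:T}
Let
\begin{equation*}
\mu(h)=\frac1{2\pi}\int_{-2}^2h(t)\sqrt{4-t^2}\,dt,\qquad Ds=(x^2-4)s'+3xs.
\end{equation*}
Denote by $Sh$ the smooth solution $s$ of $h=\mu(h)+Ds$ on $\R$, and put $Th=(Sh)'''$.
\end{definition}

The solution is unique, since a solution of $Ds=0$ is a multiple of $|x^2-4|^{-3/2}$ on each interval avoiding $\pm2$. For entire $h$ it is constructed in Lemma~\ref{lem:T}.

We use freely that $\sigma$ is not increased by differentiation, integration or multiplication by a polynomial, and that $\sigma(h(\lambda\,\cdot))=\lambda^2\sigma(h)$ for $\lambda>0$. For $h=\sum h_kx^k$ and $\theta>1$, Cauchy's inequalities give
\begin{equation}\label{eq:Cauchy}
h^*(r):=\sum_k|h_k|r^k\le\frac{\theta}{\theta-1}\max_{|z|=\theta r}|h(z)|.
\end{equation}

J.~Harer and D.~Zagier \cite{HZ} studied the GUE moments as polynomials in $n^{-2}$, whose coefficients count maps and so are nonnegative. F.~G\"otze and A.~Tikhomirov \cite{GT} gave a third order equation for the GUE density. From it U.~Haagerup and S.~Thorbj{\o}rnsen \cite{HT} obtained the asymptotic series $\sum_jn^{-2j}\mu(T^jh)$. O.~Kopelevitch \cite{K} proved that this series converges when $n>N_0(\sigma(h))$, using Gegenbauer expansions, norm estimates for $T$ and a tail bound for the largest eigenvalue. M.~Ledoux \cite{L} found a recursion coupling the GOE and GUE moments; for polynomial $f$, Theorem~\ref{thm:GOE} is a form of it. Asymptotic expansions for GOE and GSE are studied in \cite{WF,CGH}.

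The idea of reducing GSE and GOE to GUE through \eqref{eq:odeS} and \eqref{eq:odeO} is due to Naprienko \cite{N}. He derives differential equations for the two densities, quotes growth estimates from \cite{HKR}, and applies Kopelevitch's theorem. A difficulty with this route is that $f$ depends on $n$ and can have type $n/4$, which is exactly the rate of decay of $\hat p_o$. Taking $n$ large therefore does not remove the boundary terms, and the GUE theorem is needed with a known threshold.

We keep the reduction and replace its three ingredients. In Section~\ref{sec:ode} a Wronskian takes the place of the equations for the GSE and GOE densities, and the growth of $f$ is bounded by a direct comparison. In Section~\ref{sec:expansion} we observe that $T$ preserves nonnegativity of coefficients, so that convergence follows from Tonelli's theorem. This completes the proofs of Theorems~\ref{thm:GSE} and~\ref{thm:GOE}. Section~\ref{sec:power}, which is not needed for them, proves Theorem~\ref{thm:power}.

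\section{Differential equations}\label{sec:ode}

\subsection{GUE case}
The function $K$ and its derivatives are polynomials times $e^{-y^2/2}$. Hence they can be integrated by parts against an entire function $F$ with $\sigma(F)<1/2$, with no boundary terms. The next lemma is the equation of \cite{GT} in weak form.

\begin{lemma}
If $F$ is entire and $\sigma(F)<1/2$, then
\begin{equation}\label{eq:weak}
\int_\R\bigl(-F'''+(y^2-4m)F'+3yF\bigr)K\,dy=0.
\end{equation}
\end{lemma}

\begin{proof}
We have the standard identities (see the appendix)
\begin{equation}\label{eq:ab}
a'=\tfrac y2a-b,\qquad b'=ma-\tfrac y2b,\qquad K'=-ab,\qquad K=ab'-a'b.
\end{equation}
They give $K=ma^2-yab+b^2$ and $K''=b^2-ma^2$, so
\begin{equation*}
K'''=4mab-y(ma^2+b^2)=(y^2-4m)K'-yK.
\end{equation*}
Multiply by $F$ and integrate by parts.
\end{proof}

\subsection{GSE and GOE cases}
Substitute
\begin{equation}\label{eq:scale}
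y=\sqrt n\,x,\qquad G(y)=g(x),\qquad F(y)=f(x)/\sqrt n.
\end{equation}
Then $\sigma(G)=\sigma(g)/n$ and $F'(y)-yF(y)=h(x)$. Both \eqref{eq:odeS} and \eqref{eq:odeO} become
\begin{equation}\label{eq:ode}
G=-4F'''+(y^2-4m+2)F',
\end{equation}
with $m=2n+1$ for GSE and $m=n$ for GOE. This equation is linear, with entire coefficients and a constant leading coefficient, so its solutions are entire.

\begin{lemma}\label{lem:growth}
Every solution of \eqref{eq:ode} satisfies $\sigma(F)\le\max\{\sigma(G),1/4\}$.
\end{lemma}

\begin{proof}
Let $\tau>\max\{\sigma(G),1/4\}$ and $v(r)=Ce^{\tau r^2}$ with $C\ge1$. Since $4v''\ge16\tau^2r^2v$ and $16\tau^2>1$, there is $r_0>0$, independent of $C$, such that
\begin{equation*}
4v''(r)\ge(r^2+4m)v(r)+\max_{|z|=r}|G(z)|\qquad\text{for }r\ge r_0.
\end{equation*}
Choose $C$ so that $|F'|<v(r_0)$ and $|F''|\le v'(r_0)$ on the circle $|z|=r_0$. Move outward along a ray. As long as $|F'|\le v$, equation \eqref{eq:ode} gives $|F'''|\le v''$, and integrating twice gives $|F'|<v$. So $|F'|$ never reaches $v$, and $\sigma(F)\le\tau$.
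\end{proof}

\begin{proposition}\label{prop:reduction}
Let $\sigma(G)<1/2$, let $F$ solve \eqref{eq:ode}, and put $w=4(a'F'-aF'')$. Then $w'=aG$ and
\begin{equation}\label{eq:reduction}
\lim_{r\to\infty}\Bigl(\int_{-r}^rGR_m\,dy-\tfrac12wB\Big|_{-r}^{r}\Bigr)=3\int_\R(F'-yF)K\,dy.
\end{equation}
If $m$ is odd, the left-hand side equals $\int_\R GR_m\,dy$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:growth}, $\sigma(F)<1/2$. From $4a''=(y^2-4m+2)a$ we get $w'=aG$. Since $B'=b$, the expression under the limit equals $\int_{-r}^r(GK-\frac12wb)\,dy$. By \eqref{eq:ab} we have $ab=-K'$ and $2a'b=-K-K''$, so
\begin{equation*}
-\frac12\int_\R wb\,dy=\int_\R\bigl(F'(K+K'')-2F''K'\bigr)dy=\int_\R(F'+3F''')K\,dy.
\end{equation*}
Adding $\int GK\,dy$ gives $\int\bigl(-F'''+(y^2-4m+3)F'\bigr)K\,dy$. By \eqref{eq:weak} this is the right-hand side of \eqref{eq:reduction}.

If $m$ is odd, then $b$ is odd and $B(y)=-\int_{|y|}^\infty b\,dt=O(|y|^me^{-y^2/4})$ at infinity. Hence $GR_m$ is integrable and $wB\to0$.
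\end{proof}

\section{Convergent expansion for Gaussian Ensembles}\label{sec:expansion}

\subsection{GUE case}

\begin{lemma}\label{lem:T}
The polynomial $Tx^k$ has nonnegative coefficients and degree less than $k$. The operator $T$ acts on entire functions and is continuous for locally uniform convergence.
\end{lemma}

\begin{proof}
Define polynomials by $s_{-1}=s_0=0$ and
\begin{equation*}
s_{k+1}=\frac{x^k+4k\,s_{k-1}}{k+3}.
\end{equation*}
Each $s_k$ has nonnegative coefficients and degree less than $k$. Since $Dx^k=(k+3)x^{k+1}-4kx^{k-1}$, induction shows that $x^k-Ds_k$ is a nonnegative constant. This constant is $\mu(x^k)$, because $\sqrt{4-x^2}\,Ds=-\bigl((4-x^2)^{3/2}s\bigr)'$ and so $\mu(Ds)=0$. Thus $Sx^k=s_k$, which proves the first claim.

For $r\ge2$ and $|z|\le r$, positivity gives
\begin{equation*}
|s_k(z)|\le s_k(r)\le(Ds_k)(r)\le r^k.
\end{equation*}
So for entire $h$ the series $\sum h_ks_k$ converges locally uniformly, and its sum solves the equation defining $Sh$. It is bounded by $h^*(r)$ on $|z|\le r$, so continuity follows from \eqref{eq:Cauchy}.
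\end{proof}

\begin{lemma}\label{lem:Tonelli}
Let $p$ be a probability density bounded by a polynomial times $e^{-\kappa x^2}$. Suppose that its moments are $\int x^kp\,dx=\sum_j\gamma_{jk}\varepsilon^j$ with $\varepsilon>0$ and all $\gamma_{jk}\ge0$. If $h=\sum h_kx^k$ is entire and $\sigma(h)<\kappa$, then
\begin{equation*}
\int_\R hp\,dx=\sum_j\varepsilon^j\sum_k\gamma_{jk}h_k,
\end{equation*}
and the double series converges absolutely.
\end{lemma}

\begin{proof}
By Tonelli's theorem and \eqref{eq:Cauchy} with $\theta$ close to $1$,
\begin{equation*}
\sum_{j,k}\varepsilon^j\gamma_{jk}|h_k|\le\int_\R h^*(|x|)\,p(x)\,dx<\infty.
\end{equation*}
So we may integrate the Taylor series of $h$ term by term and exchange the two sums.
\end{proof}

We obtain Kopelevitch's theorem \cite{K} with an explicit threshold.

\begin{theorem}\label{thm:GUE}
If $h$ is entire and $m>2\sigma(h)$, then $\int_\R h\,\hat p_{u,m}\,dx=\sum_{j\ge0}m^{-2j}\mu(T^jh)$, and the series converges absolutely.
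\end{theorem}

\begin{proof}
For a polynomial $P$, apply \eqref{eq:weak} to $F(y)=(SP)(y/\sqrt m)$. As in \cite{HT}, this gives
\begin{equation*}
\int_\R P\,\hat p_{u,m}\,dx=\mu(P)+m^{-2}\int_\R TP\;\hat p_{u,m}\,dx.
\end{equation*}
Since $T$ lowers the degree, iteration stops and yields $\int x^k\hat p_{u,m}\,dx=\sum_jm^{-2j}\mu(T^jx^k)$. The moments of $\mu$ are nonnegative, so $\mu(T^jx^k)\ge0$ by Lemma~\ref{lem:T}. Apply Lemma~\ref{lem:Tonelli} with $\kappa=m/2$ and $\varepsilon=m^{-2}$. The inner sums are $\sum_kh_k\,\mu(T^jx^k)=\mu(T^jh)$, by continuity of $T$.
\end{proof}

\subsection{GSE case}

\begin{proof}[Proof of Theorem~\ref{thm:GSE}]
Use \eqref{eq:scale} with $m=2n+1$. Then $\sigma(G)<1/2$ and $m$ is odd, so \eqref{eq:densities} and Proposition~\ref{prop:reduction} give
\begin{equation*}
\int_\R g\,\hat p_s\,dx=\frac1{2n}\int_\R GR_m\,dy=\frac3{2n}\int_\R(F'-yF)K_m\,dy=\frac{3m}{2n}\int_\R\tilde h\,\hat p_{u,m}\,dx.
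\end{equation*}
By Lemma~\ref{lem:growth}, $\sigma(\tilde h)\le m\,\sigma(F)<m/2$. Theorem~\ref{thm:GUE} now gives \eqref{eq:GSE}.
\end{proof}

\subsection{GOE case}

\begin{proof}[Proof of Theorem~\ref{thm:GOE}]
Use \eqref{eq:scale} with $m=n$. Now $\sigma(G)<1/4$ and $B$ is bounded, so $GR_n$ and $w'=aG$ are integrable. In particular $w$ has finite limits at $\pm\infty$. By \eqref{eq:densities} and Proposition~\ref{prop:reduction},
\begin{equation*}
\int_\R g\,\hat p_o\,dx=3\int_\R h\,\hat p_{u,n}\,dx+\Delta_n,\qquad
\Delta_n=\frac1{2n}\,wB\Big|_{-\infty}^{\infty}+\mathbf 1_{\{n\text{ odd}\}}\frac{\int g\phi\,dx}{n\int\phi\,dx}.
\end{equation*}
By Lemma~\ref{lem:growth}, $\sigma(h)\le n/4$. So Theorem~\ref{thm:GUE} applies and gives \eqref{eq:GOE}.

It remains to evaluate $\Delta_n$. For odd $n$ we have $B(\pm\infty)=0$, which gives \eqref{eq:Delta}. For even $n$ we have $B(\pm\infty)=\pm\frac12\int b\,dy$ and $a(0)=0$, so
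\begin{equation*}
\Delta_n=\frac{\int b\,dy}{4n}\bigl(w(\infty)+w(-\infty)\bigr)=\frac{\int b\,dy}{4n}\Bigl(8a'(0)F'(0)+\int_\R\sign(y)\,aG\,dy\Bigr).
\end{equation*}
This is \eqref{eq:Delta} in the variable $y$. The coefficient of $f'(0)$ is nonzero, since $\int\psi_n\,dy>0$ and $\phi$ has a simple zero at $0$ (see the appendix). Finally, if $\sigma(f)<n/4$, then $w(\pm\infty)=0$. Then also $\int aG\,dy=0$, and $\Delta_n=0$ for both parities.
\end{proof}

\begin{remark}
The ranges of $n$ in Theorems~\ref{thm:GSE} and~\ref{thm:GOE} cannot be enlarged. As in \cite{K}, bound the spectral radius from below by $|X_{11}|$, where the entry $X_{11}$ is Gaussian with variance $1/n$ for GSE and $2/n$ for GOE. For $g=e^{\sigma x^2}$ the integrals are then infinite when $n\le2\sigma$ and $n\le4\sigma$, respectively.
\end{remark}

\section{Expansion with coefficients independent of $n$}\label{sec:power}

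Here we prove Theorem~\ref{thm:power}.

\subsection{GOE case}
We recall the standard Wick expansion. The GOE entries satisfy $\mathbb E X_{pq}X_{rs}=(\delta_{pr}\delta_{qs}+\delta_{ps}\delta_{qr})/n$. So $\frac1n\mathbb E\Tr X^{2l}$ is a sum over the pairings of the $2l$ factors, with a choice of one of the two terms for each pair. Each summand equals $n^{v-l-1}$, where $v$ is the number of free indices. These indices are the vertices of a connected graph with $l$ edges, so $v\le l+1$. Odd moments vanish. Hence
\begin{equation*}
\int_\R x^k\hat p_o\,dx=\sum_{j\ge0}c_{jk}n^{-j}
\end{equation*}
is a finite sum with integers $c_{jk}\ge0$ independent of $n$. Lemma~\ref{lem:Tonelli} with $\kappa=n/4$ gives the first formula of Theorem~\ref{thm:power}.

\subsection{GSE case}
We need the duality $n\mapsto-2n$ of \cite{MW,BP}:
\begin{equation}\label{eq:duality}
\int_\R x^k\hat p_s\,dx=2^{k/2}\sum_jc_{jk}(-2n)^{-j}.
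\end{equation}
For completeness we derive it from the results above. Define a linear functional on polynomials by $M_\varepsilon(x^k)=\sum_jc_{jk}\varepsilon^j$. For a polynomial $f$ we have $\Delta_n=0$, so Theorem~\ref{thm:GOE} says that
\begin{equation}\label{eq:rec}
M_\varepsilon\bigl(-4\varepsilon^2f'''+(x^2-4+2\varepsilon)f'\bigr)=3\sum_j\varepsilon^{2j}\mu\bigl(T^j(\varepsilon f'-xf)\bigr)
\end{equation}
for $\varepsilon=1,\frac12,\frac13,\dots$. Both sides are polynomials in $\varepsilon$, so \eqref{eq:rec} holds for all $\varepsilon$. Taking $f=x,x^2,\dots$ shows that \eqref{eq:rec} determines $M_\varepsilon$ from $M_\varepsilon(1)=1$ and $M_\varepsilon(x)=0$.

Let $N=2n$ and $F(y)=N^{-1/2}f(y/\sqrt N)$. By \eqref{eq:shift} and integration by parts,
\begin{equation*}
\int_\R(F'-yF)K_{N+1}\,dy=\int_\R(-F'-yF)K_N\,dy.
\end{equation*}
Combine this with Proposition~\ref{prop:reduction} for $m=N+1$ and Theorem~\ref{thm:GUE} for $m=N$. We find that the functional
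\begin{equation*}
P\mapsto\int_\R P(x/\sqrt2)\,\hat p_s\,dx=\frac1N\int_\R P(y/\sqrt N)\,R_{N+1}\,dy
\end{equation*}
satisfies \eqref{eq:rec} with $\varepsilon=-1/N$. It takes the values $1$ and $0$ on $1$ and $x$, so it equals $M_{-1/N}$. This is \eqref{eq:duality}.

Now let $n>4\sigma(g)$. By \eqref{eq:Cauchy}, the Taylor series of $g$ may be integrated term by term against $\hat p_s$. After inserting \eqref{eq:duality}, the absolute values of the terms are those of the GOE series of order $2n$ for the function $g(\sqrt2\,x)$. That series converges absolutely, because $2n>8\sigma(g)=4\sigma(g(\sqrt2\,\cdot))$. Exchanging the sums finishes the proof of Theorem~\ref{thm:power}.\qed

\appendix
\section{Some identities for Hermite functions}

Everything we use follows from the ladder relations
\begin{equation*}
\psi_k'=\sqrt k\,\psi_{k-1}-\tfrac y2\psi_k=\tfrac y2\psi_k-\sqrt{k+1}\,\psi_{k+1}.
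\end{equation*}
They contain the first two identities in \eqref{eq:ab}, and they imply
\begin{gather}
4\psi_k''=(y^2-4k-2)\psi_k,\label{eq:A1}\\
2\psi_k'=\sqrt k\,\psi_{k-1}-\sqrt{k+1}\,\psi_{k+1},\label{eq:A2}\\
y\psi_k=\sqrt k\,\psi_{k-1}+\sqrt{k+1}\,\psi_{k+1}.\label{eq:A3}
\end{gather}
By \eqref{eq:A1}, the zeros of $\psi_k$ are simple. Integrating \eqref{eq:A2} shows by induction that $\int\psi_k\,dy>0$ for even $k$.

Multiplying \eqref{eq:A2} by $\psi_k$ and summing over $k<m$ gives $K'=-ab$. By \eqref{eq:A1}, also $(ab'-a'b)'=-ab$. Both $K$ and $ab'-a'b$ vanish at infinity, so they are equal. Finally, $K_m'=-\sqrt m\,\psi_{m-1}\psi_m$ and \eqref{eq:A3} give $K_{m+1}'+K_m'=-y\psi_m^2$, that is,
\begin{equation}\label{eq:shift}
K_{m+1}'+yK_{m+1}=-K_m'+yK_m.
\end{equation}

\end{document}
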